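\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\F}{\mathbb F}
\newcommand{\ind}{\mathbf 1}

\title{A locality threshold for shared multiplication rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Karingula and Lovett derive truly subquadratic 3SUM from a rule that
writes each entry of a matrix product with middle dimension two using
six shared products and one private product. The outputs outnumber the
shared products by a logarithmic factor. We ask how large this factor
can be for an $n\times2$ by $2\times n$ product when each output may use
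$q$ shared products. Over every field, it is bounded for $q\le2$ and is
$(\log n)^{1-o(1)}$ for $q=3,4$. For $q=5$ it exceeds every power of
$\log n$.

The threshold comes from coding theory. We show that every such rule
yields a linear locally decodable code with $\lceil q/2\rceil$ queries.
Conversely, over a fixed finite field, every constant-query linear
locally decodable code yields a rule, if we allow a larger constant
middle dimension $d$ and $d/4$ private products. For this wider class of
rules, polynomial sharing is equivalent to the existence of
constant-query linear locally decodable codes of polynomial length.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Alman and Vassilevska Williams~\cite{AV} obtained polynomial speedups for
3SUM and APSP by computing selected entries of a thin matrix product.
Karingula and Lovett~\cite{KL} reduced the algebra in this algorithm to
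one multiplication rule. Their rule has $k6^{k-1}$ outputs and a common
collection of $6^k$ products. An output reads six products from the
collection and subtracts one product of its own. Their recursion needs
both features: the collection is small, and an output reads little of it.

We study the tradeoff between these two features. How small can the
collection be if an output reads only a constant number of its members,
and does the constant matter?

\paragraph{Multiplication rules.}
Let $U$ and $V$ be $n\times d$ and $d\times m$ matrices of indeterminates
over a field $\F$. A \emph{product} is a linear form in $U$ times a linear
form in $V$. A \emph{rule} with \emph{locality} $q$ and $p$ \emph{private
products} is a list of $S$ \emph{shared products} with the following
property. Each entry of $UV$ is a linear combination of at most $q$ shared
products and at most $p$ further products, which may be chosen freely for
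that entry. We always require $p<d$, since otherwise nothing needs to be
shared. The \emph{sharing factor} of the rule is $nm/S$.

The rule of~\cite{KL} has $d=2$, $p=1$, $q=6$ and sharing factor
$k/6=\Theta(\log nm)$. Our first theorem determines the least locality at
which this factor can be surpassed.

\begin{theorem}[Locality threshold]\label{thm:threshold}
Fix any field. Let $\sigma_q(n)$ be the largest sharing factor of a rule
for an $n\times2$ by $2\times n$ product with locality $q$ and one private
product.
\begin{enumerate}
 \item For $q\in\{1,2\}$, we have $\sigma_q(n)=\Theta(1)$.
 \item For $q\in\{3,4\}$, we have
 $\Omega(\log n/\log\log n)\le\sigma_q(n)\le O(\log n)$.
 \item For every fixed $r\ge2$,
 \[
  \sigma_{2r+1}(n)\ge
  \exp\left(\Omega\left(
  \frac{(\log\log n)^r}{(\log\log\log n)^{r-1}}\right)\right).
 \]
 In particular, $\sigma_5(n)\ge(\log n)^{\omega(1)}$.
\end{enumerate}
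\end{theorem}

Our rules are explicit and have integer coefficients. They use a different
identity from~\cite{KL}, and this change is necessary: any rule built on
the six-product identity used there has sharing factor $O(\log nm)$
(Corollary~\ref{cor:schonhage}).

\paragraph{Locally decodable codes.}
A linear code of dimension $k$ and length $L$ is specified by vectors
$g_1,\ldots,g_L\in\F^k$. A set $T\subseteq[L]$ is a \emph{recovery set}
for $h\in[k]$ if the $h$th unit vector lies in the span of
$\{g_z:z\in T\}$. We call the code an \emph{$(\ell,\delta)$-code} if every
$h$ has at least $\delta L$ pairwise disjoint recovery sets of size at most
$\ell$. This is the usual combinatorial form of a linear locally decodable
code with $\ell$ queries~\cite{KT,GKST,DS}. Such codes have exponential
length for two queries~\cite{GKST,DS} and can have subexponential length
for three~\cite{Yek,Efr}. The next theorem connects this jump to the one
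between localities four and five.

\begin{theorem}[Rules and codes]\label{thm:codes}
\leavevmode
\begin{enumerate}
 \item Over any field, a rule with locality $q$, $p<d$ private products
 and $S\le nm$ shared products yields an $(\ell,\delta)$-code of length at
 most $(\ell+1)S$ and dimension at least $\delta nm/S$, where
 \begin{equation}\label{eq:queries}
  \ell=1+\left\lfloor\frac{q+p-d}2\right\rfloor
      \le\left\lceil\frac q2\right\rceil,
  \qquad \delta=2^{-10}q^{-4}.
 \end{equation}
 \item Fix a finite field, $\ell\ge2$ and $\delta>0$. There are constants
 $p,q$ such that every $(\ell,\delta)$-code of dimension $k$ and length
 $L$ yields a rule with middle dimension $4p$, locality $q$, $p$ private
 products, $nm\le L^{4\ell}$ and sharing factor $\Omega(k)$.
\end{enumerate}
\end{theorem}

Thus the sharing factor of a rule plays the role of the dimension of a
code. Taking this quantity to be a fixed power of the size in both parts
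gives an equivalence with a longstanding question about codes.

\begin{corollary}\label{cor:equivalence}
Over a fixed finite field, the following are equivalent.
\begin{enumerate}
 \item For some constants $q$ and $p<d$, there are arbitrarily large rules
 with sharing factor $(nm)^{\Omega(1)}$.
 \item For some constants $\ell$ and $\delta>0$, there are
 $(\ell,\delta)$-codes of arbitrarily large dimension $k$ and length
 $k^{O(1)}$.
\end{enumerate}
\end{corollary}

We can also apply the first part of Theorem~\ref{thm:codes} to our own rules.

\begin{corollary}\label{cor:ldc}
For every fixed $r\ge2$ there is $\delta>0$ such that, over every field and
for all large $k$, there is an $(r+1,\delta)$-code of dimension $k$ and length
\[
 \exp\exp\bigl(O\bigl((\log k)^{1/r}(\log\log k)^{1-1/r}\bigr)\bigr).
\]
\end{corollary}

Efremenko~\cite{Efr} attains this length with at most $2^r$ queries. His
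query count is the number of terms in a decoding polynomial, and Gupte and
Ragavan~\cite{GR} show, assuming a conjecture, that $r+1$ terms suffice.
Corollary~\ref{cor:ldc} is unconditional and uses no decoding polynomial.
Further improvements for codes are announced in~\cite{PSM}, so we do not
claim that this length is the best known over any particular field.

\subsection{Proof overview}

\paragraph{Constructing rules.}
We place $k$ blocks of the output on one grid. At each grid point we add
the $k$ left inputs, add the $k$ right inputs, and multiply. Superposing
blocks in this way comes from~\cite{AV,KL}. We extract one output using a
four-term formula of Strassen~\cite{Str}, at the price of two correction
terms. Each block reads its row and column from the grid differently, so
that a product of inputs from two different blocks ignores part of the grid
point. This idea goes back to Pan's trilinear aggregation~\cite{Pan}. Our
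contribution is to split each correction into a constant number of pieces,
each of which ignores one large part. For this we use the modular
constructions of Barrington, Beigel, and Rudich~\cite{BBR} and
Grolmusz~\cite{Gro}, which also underlie matching vector codes~\cite{Efr}.
Recovering one summand from a full sum and a punctured sum is familiar from
private information retrieval~\cite{CK}.

\paragraph{Rules and codes.}
The left factors of the shared products encode $U$, and each output in row
$i$ gives a way to decode something about that row. These decodings may all
use the same few products. We show that products used often within a row
can be eliminated through their \emph{right} factors, which leaves many
disjoint decodings. For two queries we then follow the lower bound
of~\cite{GKST,DS}. In the converse direction we extend Sch\"onhage's
identity~\cite{Sch}, replacing the coordinate lines of~\cite{KL} by recovery
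sets. The unwanted terms are confined to a small subspace, as in work on the
download rate of private information retrieval~\cite{SJ,FIKW}.

\paragraph{Other regimes.}
Bounds on the rank of thin matrix multiplication~\cite{BD,Cop,Lee} count
all products and impose no limit on locality. The data structures
of~\cite{AV,Maj,ANV} save polynomial factors, with query time polynomial in
the middle dimension. We consider constant locality, and we claim no new
exponent for 3SUM or APSP.

\paragraph{Further research.}
Is the factor $\log\log n$ needed at localities three and four? Our converse
uses a middle dimension larger than two and, in general, several private
products. Does every constant-query code give a rule with a single private
product?

\paragraph{AI methodology.}
This paper was written by an AI system. The proofs have not been machine-checked.

\paragraph{Organization.}
Section~\ref{sec:construction} constructs the rules in
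Theorem~\ref{thm:threshold}. Section~\ref{sec:to-codes} extracts codes from
rules and proves the bounds for locality at most four.
Section~\ref{sec:to-rules} gives the converse.

\paragraph{Preliminaries.}
We use $[t]$ for $\{1,\ldots,t\}$, $\ind_P$ for the indicator of a condition
$P$, and binary logarithms. We identify a product $AB$ with the tensor
$A\otimes B$. An entry of $UV$ is then a tensor of rank $d$, so every rule
has $q+p\ge d$. Constants in asymptotic notation may depend on parameters
declared fixed.

\section{Rules from separating families}\label{sec:construction}

A \emph{separating family} of size $k$ and dimension $t$ with $r$ layers
consists of primes $\pi_1,\ldots,\pi_r$ and vectors
$\alpha_{i,h},\beta_{i,h}\in\F_{\pi_i}^t$, for $i\in[r]$ and $h\in[k]$,
such that
\begin{itemize}
 \item $\langle\alpha_{i,h},\beta_{i,h}\rangle=1$ for all $i$ and $h$;
 \item whenever $j\ne h$, some $i$ has
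 $\langle\alpha_{i,j},\beta_{i,h}\rangle=0$.
\end{itemize}
The primes will only serve to label rows and columns. They are unrelated
to the field over which we multiply.

\begin{theorem}[A rule of locality $2r+1$]\label{thm:rule}
Given such a family with all primes at most $P$, there are an integer
$R\le(Pk)^{rt}$ and a rule with integer coefficients for a $kR\times2$ by
$2\times R$ product, as follows.
\begin{enumerate}
 \item \textbf{Products:} There are at most $(2r+1)R^2$ shared products.
 \item \textbf{Reconstruction:} Every entry is a sum of $2r+1$ shared
 products minus one private product.
\end{enumerate}
\end{theorem}

\begin{lemma}[Small separating families]\label{lem:family}
Fix $r\ge2$. For every integer $w\ge2$, there is a separating family over
the first $r$ primes with size $w^w$ and dimension $w^{O(w^{1/r})}$.
\end{lemma}

\begin{proof}[Proof of the lower bounds on $\sigma_q$ in Theorem~\ref{thm:threshold}]
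Declaring all products $U_{i,1}V_{1,j}$ shared gives $\sigma_1(n)\ge1$, and
$\sigma_q$ is nondecreasing in $q$. If $kR\le n$, then after padding with
zeros, at most $4n^2/(kR^2)$ copies of the rule in Theorem~\ref{thm:rule}
cover an $n\times n$ output. Hence
\[
 \sigma_{2r+1}(n)\ge\frac{k}{4(2r+1)}.
\]
For $r=1$, let $\alpha_{1,h}=\beta_{1,h}$ be the unit vectors of $\F_2^k$.
Then $R\le(2k)^k$, and we can take $k=\Omega(\log n/\log\log n)$.
For $r\ge2$, Lemma~\ref{lem:family} gives
\begin{equation}\label{eq:size}
 \log k=w\log w,\qquad \log\log(kR)=O(w^{1/r}\log w).
\end{equation}
Take $w=\lfloor(c\log\log n/\log\log\log n)^r\rfloor$ with $c>0$ small
enough. Then $kR\le n$, and $\log k$ has the stated order.
\end{proof}

It remains to prove Theorem~\ref{thm:rule} and Lemma~\ref{lem:family}.

\paragraph{Proof idea.}
There are two kinds of shared products. A product of the first kind serves
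one output in each of the $k$ blocks. A product of the second kind serves at
least $k$ outputs in a single row or column. An output uses one product of
the first kind and $2r$ of the second.

\subsection{The multiplication rule}

\par\noindent\textit{The local identity.}\quad
Up to signs, the following is Strassen's formula for a diagonal entry of a
$2\times2$ product~\cite{Str}.

\begin{claim}\label{clm:identity}
For left variables $x,u,u'$ and right variables $y,v,v'$,
\[
 uv+u'v'=(x+u)(y+v)+(u'-u)y-x(v+v')-(x+u')(y-v').
\]
\end{claim}
\begin{proof}
Expanding gives
$(x+u)(y+v)-(x+u')(y-v')=x(v+v')+(u-u')y+uv+u'v'$.
\end{proof}

\par\noindent\textit{The labels.}\quad
Let $E_i$ be the smallest $\F_{\pi_i}$-vector space with at least $k$
elements, and consider the abelian groups
\[
 E=E_1\times\cdots\times E_r,\qquad Z=E_1^t\times\cdots\times E_r^t.
\]
Put $R=|Z|\le(Pk)^{rt}$. For $h\in[k]$, define a homomorphism $c_h:Z\to E$ by
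\[
 c_h(z_1,\ldots,z_r)
 =\bigl(\langle\alpha_{1,h},z_1\rangle,\ldots,
        \langle\alpha_{r,h},z_r\rangle\bigr).
\]
Here $\langle\alpha_{i,h},z_i\rangle\in E_i$ is a linear combination of the
$t$ coordinates of $z_i$. Let $H_{h,i}$ be the subgroup
$\{\beta_{i,h}\otimes e:e\in E_i\}$ of the $i$th factor of $Z$, and put
$H_h=H_{h,1}+\cdots+H_{h,r}$.

The map $c_j$ sends $\beta_{i,h}\otimes e$ to the element
$\langle\alpha_{i,j},\beta_{i,h}\rangle e$ of the $i$th factor of $E$.
This has two consequences. First, $c_h$ maps $H_h$ isomorphically onto $E$,
so $|H_{h,i}|\ge k$ and
\begin{equation}\label{eq:bijection}
 z\longmapsto(z+H_h,\,c_h(z))
 \quad\text{is a bijection from $Z$ to $(Z/H_h)\times E$.}
\end{equation}
Second, we can partition $[k]\setminus\{h\}$ into sets
$J_{h,1},\ldots,J_{h,r}$, possibly empty, such that
\begin{equation}\label{eq:invariance}
 c_j(H_{h,i})=0\qquad\text{for all }j\in J_{h,i}.
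\end{equation}

Divide the rows of $U$ into $k$ blocks of $R$ rows. Label the rows of block
$h$ by $(Z/H_h)\times E$. For each $h$, also label the $R$ columns of $V$ by
this set. Given $(a,b)\in Z^2$, let
\begin{align*}
 (u_h,u_h')&=\text{the row of block $h$ with label }(a+H_h,\,c_h(b)),\\
 (v_h,v_h')&=\text{the column whose $h$th label is }(b+H_h,\,c_h(a)).
\end{align*}
By~\eqref{eq:bijection}, every entry of $UV$ equals $u_hv_h+u_h'v_h'$ for
exactly one triple $(h,a,b)$.

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
For $(a,b)\in Z^2$, $h\in[k]$ and $i\in[r]$, take the shared products
\begin{align*}
 G(a,b)&=\Bigl(\sum_{j=1}^k u_j\Bigr)\Bigl(\sum_{j=1}^k v_j\Bigr),\\
 G'_{h,i}(a,b)&=(u_h'-u_h)\Bigl(\sum_{j\in J_{h,i}}v_j\Bigr),\\
 G''_{h,i}(a,b)&=\Bigl(-\sum_{j\in J_{h,i}}u_j\Bigr)(v_h+v_h').
\end{align*}
Claim~\ref{clm:identity} with $x=\sum_{j\ne h}u_j$ and $y=\sum_{j\ne h}v_j$ gives
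\[
 u_hv_h+u_h'v_h'
 =G(a,b)+\sum_{i=1}^r\bigl(G'_{h,i}(a,b)+G''_{h,i}(a,b)\bigr)
  -(x+u_h')(y-v_h').
\]
The last term is the private product.

We now count distinct shared products. There are at most $R^2$ products
$G(a,b)$. Fix $h$ and $i$, and add an element of $H_{h,i}$ to $a$. The row
$(u_h,u_h')$ does not change, since it depends on $a$ only through $a+H_h$.
For $j\in J_{h,i}$, the entry $v_j$ depends on $a$ only through $c_j(a)$, so
by~\eqref{eq:invariance} it does not change either. Thus $G'_{h,i}(a,b)$ is
determined by $(a+H_{h,i},b)$, and it takes at most $R^2/k$ values.
Exchanging the roles of $a$ and $b$ gives the same bound for $G''_{h,i}$.
The total is at most $R^2+2rk\cdot R^2/k=(2r+1)R^2$.
\end{proof}

\subsection{The separating families}

The following argument is the construction of~\cite{BBR,Gro} in the form we need.

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Identify $[k]$ with the words in $[w]^w$, and let $\Delta(j,h)$ denote Hamming
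distance. Let $Q_i$ be the least power of $\pi_i$ exceeding $w^{1/r}$. Define
a $k\times k$ matrix over $\F_{\pi_i}$ by
\[
 M_i(j,h)=\binom{\Delta(j,h)+Q_i-1}{Q_i-1}\bmod\pi_i.
\]
By Lucas's theorem, this entry is $1$ if $Q_i$ divides $\Delta(j,h)$, and $0$
otherwise. In particular, the diagonal entries are $1$. If $j\ne h$, then
$0<\Delta(j,h)\le w<Q_1\cdots Q_r$. As the $Q_i$ are pairwise coprime, some
$M_i(j,h)$ is zero.

Vandermonde's identity gives
\[
 M_i(j,h)=\sum_{T\subseteq[w],\ |T|<Q_i}
          \binom{Q_i-1}{|T|}\prod_{s\in T}\ind_{j_s\ne h_s}.
\]
The summand for $T$ has at most $w^{|T|}$ distinct rows. Hence $M_i$ has rank
at most $\sum_{s<Q_i}w^{2s}\le w^{2Q_i}$. Since $Q_i=O(w^{1/r})$, we can
write $M_i(j,h)=\langle\alpha_{i,j},\beta_{i,h}\rangle$ with vectors of the
required dimension.
\end{proof}

\section{From rules to codes}\label{sec:to-codes}

Fix a rule with locality $q$, $p<d$ private products and shared products
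$A_1B_1,\ldots,A_SB_S$. Define $\ell$ by~\eqref{eq:queries}, so that
$1\le\ell\le q$. The results of this section all follow from one lemma.

\begin{lemma}[Many recovery sets]\label{lem:recovery}
There are vectors $g_1,\ldots,g_S\in\F^N$, with $N\in\{n,m\}$, and for each
$i\in[N]$ a family $\mathcal M_i$ of pairwise disjoint recovery sets for $i$,
each of size at most $\ell$, such that $M=\sum_i|\mathcal M_i|$ satisfies
\[
 \frac{nm}{32q\ell}\le M\le nm.
\]
\end{lemma}

\subsection{Finding the recovery sets}

\begin{proof}[Proof of Lemma~\ref{lem:recovery}]
Let $\mathcal U_i$ be the space of linear forms in row $i$ of $U$, and
$\mathcal V_j$ the space of linear forms in column $j$ of $V$. For each entry
$(i,j)$, fix an identity
\begin{equation}\label{eq:entry}
 \sum_{e=1}^d U_{i,e}\otimes V_{e,j}
 =\sum_{z\in L_{ij}}\gamma_z A_z\otimes B_z+\sum_{s=1}^p x_s\otimes y_s,
 \qquad |L_{ij}|\le q,\quad\gamma_z\ne0.
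\end{equation}

\textbf{One side has small dimension.}
Let $\mathcal A$ and $\mathcal B$ be the spans of the left and right factors
on the right-hand side of~\eqref{eq:entry}. The left-hand side has rank $d$,
so Sylvester's rank inequality gives
\[
 \dim\mathcal A+\dim\mathcal B\le q+p+d.
\]
One of the two dimensions is therefore at most $d+\ell-1$. Call the entry
\emph{small} if this holds for $\mathcal A$. After transposing the product if
necessary, at least $nm/2$ entries are small. Note that
$\mathcal U_i\subseteq\mathcal A$ by~\eqref{eq:entry}. For a small entry, every
$\ell$-dimensional subspace of $\mathcal A$ thus contains a nonzero element
of $\mathcal U_i$.

\textbf{Eliminating heavy products.}
Fix a row $i$. Call $z$ \emph{heavy} if it belongs to $L_{ij}$ for more than
$4q$ columns $j$, and \emph{light} otherwise. At most $m/4$ indices are heavy,
so their right factors $B_z$ span a space $\mathcal H$ of dimension at most
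$m/4$. The spaces $\mathcal V_j$ are independent. Consequently
$\mathcal H\cap\mathcal V_j\ne0$ for at most $m/4$ columns. Call $(i,j)$
\emph{good} if it is small and $\mathcal H\cap\mathcal V_j=0$. Over all rows,
at least $nm/4$ entries are good.

For a good entry, $\mathcal V_j$ has dimension $d>p$ modulo $\mathcal H$.
There is therefore a linear functional $\lambda$ that vanishes on $\mathcal H$
and on $y_1,\ldots,y_p$, but not on all of $\mathcal V_j$. Applying it to the
right factors in~\eqref{eq:entry} gives
\[
 \sum_{z\in L_{ij}\text{ light}}\gamma_z\lambda(B_z)A_z
 =\sum_{e=1}^d\lambda(V_{e,j})U_{i,e}\in\mathcal U_i\setminus\{0\}.
\]
Let $T_{ij}\subseteq L_{ij}$ be a minimal set of light indices whose left
factors span a space meeting $\mathcal U_i\setminus\{0\}$. By minimality these
factors are independent. Since the entry is small, any $\ell$ of them would
already suffice, so $|T_{ij}|\le\ell$.

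\textbf{Disjoint sets.}
Within row $i$, a light index lies in at most $4q$ of the sets $T_{ij}$.
A greedy choice keeps a pairwise disjoint subfamily containing at least a
$1/(4q\ell)$ fraction of them. This leaves at least $nm/(16q\ell)$ sets in total.

For each remaining set, fix a nonzero form of $\mathcal U_i$ in its span.
Substitute $U_{i,e}=\epsilon_eX_i$, where $X_1,\ldots,X_n$ are new variables
and $\epsilon\in\{0,1\}^d$ is uniform. Each fixed form becomes a nonzero
multiple of $X_i$ with probability at least $1/2$. Choose $\epsilon$ so that
this happens for at least half the sets, and keep those sets. Finally, let
$g_z\in\F^n$ be the coefficient vector of $A_z$ after the substitution.
\end{proof}

\subsection{Locality at most four}

The next bound is the two-query bound of Goldreich, Karloff, Schulman, and
Trevisan~\cite{GKST}, as extended to all fields by Dvir and Shpilka~\cite{DS}.
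We include a proof.

\begin{claim}\label{clm:two-query}
Let $g_1,\ldots,g_S\in\F^N$, and for each $i$ let $\mathcal M_i$ be a family of
pairwise disjoint recovery sets for $i$ of size at most two. Then
$\sum_i|\mathcal M_i|\le S(1+\log S)$.
\end{claim}
\begin{proof}
Scale every nonzero $g_z$ so that its first nonzero coordinate, its
\emph{leading} coordinate, equals $1$. Delete from $\mathcal M_i$ every set
containing a vector with leading coordinate $i$. Each index $z$ causes at most
one deletion, so at most $S$ sets are deleted.

A remaining set in $\mathcal M_i$ contains no nonzero multiple of the unit
vector $e_i$. It therefore consists of two nonzero vectors with
$e_i=\gamma g+\gamma'g'$ and $\gamma,\gamma'\ne0$. Neither leading coordinate
is $i$, so the two must coincide and $\gamma+\gamma'=0$. Thus $g$ and $g'$
differ in coordinate $i$ and nowhere else.

We show by induction on $S$ that there are at most $S\log S$ such pairs. If all
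vectors are equal, there are none. Otherwise choose a nonconstant coordinate
$i$, and split the vectors according to whether it takes one particular value.
Let the parts have sizes $1\le S_1\le S_2$. A pair crossing the split belongs to
$\mathcal M_i$, so at most $S_1$ pairs cross. The total is at most
$S_1\log(2S_1)+S_2\log S_2\le S\log S$.
\end{proof}

\begin{proof}[Proof of the upper bounds on $\sigma_q$ in Theorem~\ref{thm:threshold}]
We may assume $S\le nm$. For $d=2$ and $p=1$ we have $\ell=\lceil q/2\rceil$.
If $\ell=1$, each vector recovers at most one coordinate. Then $M\le S$, and
Lemma~\ref{lem:recovery} gives $nm/S\le32q$. If $\ell=2$, the lemma and
Claim~\ref{clm:two-query} give $nm/S\le64q(1+\log nm)$.
\end{proof}

The same proof applies to every $d$ and $p<d$. For fixed $q$, sharing beyond
$O(\log nm)$ requires $q+p\ge d+4$, which is four more products per output
than the ordinary dot product uses. The proof also shows that the construction
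of~\cite{KL} is optimal for its identity, up to a constant factor.

\begin{corollary}\label{cor:schonhage}
Consider a rule with $d=2$, $p=1$ and $q=6$. Suppose that, as in~\cite{KL}, the
shared products of each entry $(i,j)$ have left factors $x_1+u$ and $x_2-u$ for
$u\in\{U_{i,1},U_{i,2},0\}$, where the forms $x_1,x_2$ may depend on the entry.
Then the sharing factor is $O(\log nm)$.
\end{corollary}
\begin{proof}
Among any three of these factors, two differ by a nonzero element of
$\mathcal U_i$. Hence the minimal sets $T_{ij}$ have size at most two.
Bounding $|T_{ij}|$ was the only use of smallness in Lemma~\ref{lem:recovery},
so we can treat every entry as small, and the lemma holds with $\ell=2$.
Now apply Claim~\ref{clm:two-query}.
\end{proof}

\subsection{Balancing the code}

In Lemma~\ref{lem:recovery}, the recovery sets of one coordinate may cover very
little of $[S]$. We repair this by merging coordinates.

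\begin{proof}[Proof of Theorem~\ref{thm:codes}, part 1]Put $K=nm/S\ge1$ and $D=\lceil K\rceil\le2K$. Starting from
Lemma~\ref{lem:recovery}, repeat each vector just often enough that we can
assign at most $D$ recovery sets to each copy. The new length satisfies
\[
 L\le S+\ell M/D\le(\ell+1)S.
\]

Color the coordinates independently and uniformly with $k_0=2\ell D$ colors,
and give each set in $\mathcal M_i$ the color of $i$. A set meets at most
$\ell D$ other sets, all belonging to other coordinates. With probability at
least $1/2$, none of them has its color. Fix a coloring for which at least
$M/2$ sets have this property, and keep those sets.

Map each unit vector of $\F^N$ to the unit vector of its color in $\F^{k_0}$.
The sets of a given color become pairwise disjoint recovery sets for that color.
Their average number per color is at least
\[
 \frac{M}{2k_0}\ge\frac{KS}{64q\ell\cdot4\ell K}
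 \ge\frac{L}{256q\ell^2(\ell+1)}\ge2\delta L.
\]
No color has more than $L$ sets. Hence at least $\delta k_0\ge\delta K$ colors
have at least $\delta L$ sets each. Projecting onto these colors gives the code.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldc}]
Theorem~\ref{thm:rule} and Lemma~\ref{lem:family} give, over every field, a rule
with locality $2r+1$, sharing factor at least $w^w/(2r+1)$ and $O(R^2)$ shared
products. By the part of Theorem~\ref{thm:codes} just proved, it yields an
$(r+1,\delta)$-code of dimension $\Omega(w^w)$ and length $O(R^2)$. Choose
$w=O(\log k/\log\log k)$ so that the dimension is at least $k$, and project onto
$k$ coordinates. The bound on the length follows from~\eqref{eq:size}.
\end{proof}

\section{From codes to rules}\label{sec:to-rules}

Let $g_1,\ldots,g_L\in\F^k$ be an $(\ell,\delta)$-code over a finite field, with
$\ell\ge2$. Set
\[
 \mu=2(\ell-1),\qquad \rho=(\ell-1)^\mu,\qquad R=\lceil\delta L\rceil^\mu.
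\]
Write $\Omega=[\ell]^\mu$, and give $\F^\Omega$ its standard bilinear form.

\paragraph{Proof idea.}
On a recovery set for $h$, the other coordinates of the message contribute an
unknown vector from a hyperplane. These unwanted contributions will become the
private products. We first combine several recovery sets, so that the wanted
contribution has twice the dimension of the unwanted one.

\begin{lemma}[Aligning the unwanted terms]\label{lem:align}
There are a set $\mathcal X$ of size $(\ell|\F|L)^\mu$, a subspace
$W\subseteq\F^\Omega$ of dimension $\rho$, and vectors
$\xi_1,\ldots,\xi_{2\rho}\in\F^\Omega$ independent modulo $W$, with the following
properties.
\begin{enumerate}
 \item For each $h\in[k]$, the set $\mathcal X$ contains $R$ pairwise disjoint
 subsets, called \emph{$h$-boxes}, each identified with $\Omega$.
 \item There are functions $\phi_{j,e}:\mathcal X\to\F$, for $j\in[k]$ and
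 $e\in[2\rho]$, whose restrictions to every $h$-box lie in $\ind_{j=h}\,\xi_e+W$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal X_0=[\ell]\times\F\times[L]$, and let $\psi_j(s,\gamma,z)$ be the
$j$th coordinate of $\gamma g_z$. For each of $\lceil\delta L\rceil$ disjoint
recovery sets for $h$, write the $h$th unit vector as
$\sum_{s=1}^\ell\gamma_sg_{z_s}$ with all $z_s$ in that set, allowing repetitions.
Call the $\ell$ points $(s,\gamma_s,z_s)$ an \emph{$h$-line}, and identify it with
$[\ell]$ through the first coordinate. Distinct $h$-lines are disjoint.

Let $W_0\subseteq\F^\ell$ consist of the vectors with coordinate sum zero. Fix a
basis of $W_0$, and put $\xi=(1,0,\ldots,0)$. The values of $\psi_j$ on an $h$-line
sum to $\ind_{j=h}$, so they form a vector in $\ind_{j=h}\,\xi+W_0$.

Take $\mathcal X=\mathcal X_0^\mu$ and $W=W_0^{\otimes\mu}$, and let the $h$-boxes
be the products of $\mu$ $h$-lines. Let the $\xi_e$ be the tensors having $\xi$ in
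one factor and basis vectors of $W_0$ in all others. There are
$\mu(\ell-1)^{\mu-1}=2\rho$ of them, and they are independent modulo $W$. View
$\xi_e$ as a function on $\mathcal X$, through the first coordinate of each factor,
and obtain $\phi_{j,e}$ by replacing its factor $\xi$ with $\psi_j$. On an $h$-box,
$\phi_{j,e}-\ind_{j=h}\,\xi_e$ is a tensor product of $\mu$ vectors of $W_0$, as
required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codes}, part 2]
Choose $\theta_1,\ldots,\theta_{2\rho}\in W^\perp$ with
$\langle\theta_e,\xi_f\rangle=\ind_{e=f}$. We multiply a $kR\times4\rho^2$ matrix
$U$ by a $4\rho^2\times R$ matrix $V$, indexing the middle dimension by pairs
$(e,f)\in[2\rho]^2$. Number the $h$-boxes by $[R]$ for each $h$. A row of $U$ is then
a pair $(h,I)$ with $I$ an $h$-box, and an $h$-box $J$ also names a column of $V$.

\textbf{Shared products.}
Define functions $\tilde u_{j,f}$ and $\tilde v_{j,e}$ on $\mathcal X$, with linear
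forms as values, by their restrictions to $j$-boxes $I$ and $J$:
\[
 \tilde u_{j,f}|_I=\sum_eU_{(j,I),(e,f)}\,\theta_e,
 \qquad
 \tilde v_{j,e}|_J=\sum_fV_{(e,f),J}\,\theta_f.
\]
Set them to zero outside the $j$-boxes. The shared products are $A(a,b)B(a,b)$ for
$(a,b)\in\mathcal X^2$, where
\[
 A(a,b)=\sum_{j,f}\tilde u_{j,f}(a)\,\phi_{j,f}(b),
 \qquad
 B(a,b)=\sum_{j,e}\phi_{j,e}(a)\,\tilde v_{j,e}(b).
\]

\textbf{Reconstruction.}
Fix $h$-boxes $I,J$ and a basis $w_1,\ldots,w_\rho$ of $W$. By
Lemma~\ref{lem:align}, the restrictions of $A$ and $B$ to $I\times J$ have the form
\begin{align*}
 A&=\sum_{e,f}U_{(h,I),(e,f)}\,\theta_e\otimes\xi_f+\sum_{s=1}^\rho x_s\otimes w_s,\\
 B&=\sum_{e,f}V_{(e,f),J}\,\xi_e\otimes\theta_f+\sum_{s'=1}^\rho w_{s'}\otimes y_{s'},
\end{align*}
where $x_s$ and $y_{s'}$ are vectors of linear forms in $U$ and $V$, respectively.
Pair these two expressions. The mixed terms vanish because each $\theta_e$ is
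orthogonal to $W$, and we obtain
\[
 \sum_{a\in I}\sum_{b\in J}A(a,b)B(a,b)
 =(UV)_{(h,I),J}
  +\sum_{s,s'=1}^\rho\langle x_s,w_{s'}\rangle\,\langle w_s,y_{s'}\rangle.
\]
This is a rule with locality $q=\ell^{2\mu}$, $p=\rho^2$ private products and middle
dimension $4p$.

\textbf{Size.}
Since $k\le L$ and $R\le L^\mu$, there are $kR^2\le L^{2\mu+1}\le L^{4\ell}$ outputs.
The sharing factor is
\[
 \frac{kR^2}{|\mathcal X|^2}\ge k\left(\frac{\delta}{\ell|\F|}\right)^{2\mu}=\Omega(k).
 \qedhere
\]
\end{proof}

\end{document}
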